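# From Unlabelled Inputs to Empty Confidence Regions

Claude

*Autonomous unpublished manuscript*

## Abstract

A conformal confidence region for the parameter of a linear model can be empty, and it then rejects the model. We ask how many labels such a rejection requires when an accurate predictor and unlabelled inputs are available. For a small fixed departure from the model in dimension $d$, the answer separates three noise assumptions that are usually treated alike. If the model allows only symmetric noise, a constant number of labels suffices. If it allows all noise with median zero, $\sqrt d$ labels are necessary and, up to logarithms, sufficient. If it tolerates any fixed bias in the sign of the noise, the number is of order $d$. We also find the exact height of departure at which the dimension stops mattering: it is the expected shortfall of the noise. Our tests are valid in finite samples and need no moment or anti-concentration condition on the inputs.

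## 1 Introduction

A confidence region for a parameter is useful only if the model is right. Guille-Escuret and Ndiaye [2024a,b] observed that regions built from an external predictor can check this themselves. A region with coverage $1-\beta$ that turns out to be empty rejects the model at level $\beta$.

Their two constructions pay for this in different ways. Residual Intervals Inversion (`RII`) lets labelled points vote on the parameter. For inputs in general position, its region cannot be empty until the number of labels exceeds the dimension. Conformal Confidence Regions (`CCR`) lets *unlabelled* inputs vote, and uses labels only to calibrate a prediction interval. It needs very few labels, but it never detects a nonlinearity that fits inside that interval. Neither construction tells us which cost is unavoidable. We therefore ask:

> *Given a good predictor and unlabelled inputs, how many labels does it take to reject linearity?*

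**Background.** We observe $m$ iid pairs $(X,Y)\in\mathbb R^d\times\mathbb R$ and $n$ further independent inputs with the same law. We are also given a predictor $\hat f$, obtained independently of these data. Fix $\beta\in(0,1/2)$ and a convex set $\mathcal C\subseteq\mathbb R^d$. We test the model
$$Y=\theta_\star^\top X+\xi\quad\text{for some }\theta_\star\in\mathcal C,$$
under one of two descriptions of the noise:

- $H_{\rm sym}$: the law of $\xi$ given $X$ is symmetric, as in Csáji et al. [2015].
- $H_b$, with $0<b\le 1/2$: $\mathbb P(\xi\ge0\mid X)\ge b$ and $\mathbb P(\xi\le0\mid X)\ge b$, as in `CCR`.

Thus $H_{\rm sym}\subset H_{1/2}\subseteq H_b$. A test is *valid* if it rejects with probability at most $\beta$ under every law in the null and for every $\hat f$.

Write $W=Y-\hat f(X)$ and $r_\theta(x)=\theta^\top x-\hat f(x)$. We measure the departure of $\hat f$ from the model, above a height $a\ge0$, by
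$$\Delta_a=\inf_{\theta\in\mathcal C}\big(\mathbb E\,\psi_a(r_\theta(X))^2\big)^{1/2},\qquad \psi_a(s)=\min\{1,(|s|-a)_+\}.$$
We compare tests under the *benchmark* $Y=\hat f(X)+\mathcal N(0,1)$, with noise independent of $X$. The *label complexity* $m^\star(H)$ is the least $m$ with the following property. For some $n$, a valid test of $H$ has power at least $1-\beta$ under the benchmark, for every input law and predictor with $\Delta_a\ge2\varepsilon$.

Let $\varphi$, $\Phi$ and $\bar\Phi$ be the standard normal density, distribution function and tail. Put
$$z_b=\bar\Phi^{-1}(b),\qquad \mu_b=\varphi(z_b)/b.$$
Under the benchmark, $H_b$ holds exactly when some $\theta\in\mathcal C$ has $|r_\theta(X)|\le z_b$ almost surely. The relevant heights for $H_b$ are therefore $a\ge z_b$. The number $\mu_b$ is the mean of the upper $b$-tail of the noise, also called its expected shortfall. For $b=1/2$ we have $z_b=0$ and $\mu_b=\sqrt{2/\pi}$.

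**Contributions.** Our results are collected in the following statement.

**Theorem 1.1.** *Take $\mathcal C=\mathbb R^d$, fix $\beta,b,a,\varepsilon$, and let $d\to\infty$. The upper bounds below hold for all $\varepsilon>0$, and the lower bounds for all sufficiently small $\varepsilon>0$.*

1. *$m^\star(H_{\rm sym})=O(1)$ for every $a\ge0$.*
2. *$m^\star(H_b)=O(1)$ if $a\ge\mu_b$, and $m^\star(H_b)=\Omega(\sqrt d)$ if $z_b\le a<\mu_b$.*
3. *$m^\star(H_{1/2})=O(\sqrt d\,\log^{5/2}d)$ for every $a\ge0$.*
4. *For every $b<1/2$ there is $a_b>z_b$ such that $m^\star(H_b)\asymp d$ for $z_b\le a<a_b$.*

*Our tests use $O(d\log^2d)$ inputs in total, and every test needs $\Omega(d)$.*

Item 3 is the main result. The lower bounds on labels hold even if the input law is known. They apply to every valid test, and so to the emptiness of every confidence region. All proofs are in Appendix B. The letter $C$ denotes a large enough constant that depends only on $\beta$ and $b$.

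## 2 From Votes to a Separating Direction

We pool all $N=m+n$ inputs and think of the missing labels as hidden. Draw $i_1,\dots,i_m$ independently and uniformly from $[N]$. Renumber the sample, by a rule that depends only on these indices, so that labelled points occupy the drawn positions. The renumbered sample is iid and independent of the indices. We may thus assume that we see $X_1,\dots,X_N$ and the residuals $W_{i_1},\dots,W_{i_m}$.

On $\mathbb R^N$ we use the normalised quantities
$$\langle u,v\rangle=\tfrac1N\textstyle\sum_i u_iv_i,\qquad \|u\|^2=\langle u,u\rangle,\qquad \|u\|_1=\tfrac1N\sum_i|u_i|.$$
We identify $r_\theta$ with its vector of values on the pool, apply scalar functions coordinatewise, and set $\hat\Delta_a=\inf_{\theta\in\mathcal C}\|\psi_a(r_\theta)\|$.

Fix $B\ge1$ and $\varepsilon\in(0,1]$. Let $[s]$ denote $s$ clipped to $[-B,B]$. Put $\delta=5/(b\beta m)$, with $b=1/2$ in the case of $H_{\rm sym}$, and define
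$$\Theta=\Big\{\theta\in\mathcal C:\ \sum_{i=1}^N\mathbf 1\{|r_\theta(X_i)|\le B\}\ge(1-\delta)N\Big\}.$$
This is the voting region of `CCR` for the interval $\hat f\pm B$. The first lemma adapts Proposition 2.3 of Guille-Escuret and Ndiaye [2024b] to the pool.

**Lemma 2.1.** *Assume $H_b$, condition on the inputs, and let $p_i=\mathbb P(|W_i|>B\mid X_i)$. If $\|p\|_1\le b\delta$, then $\theta_\star\in\Theta$. Otherwise, the probability that all observed residuals lie in $[-B,B]$ is at most $\beta$.*

A nonempty $\Theta$ is still informative. It need not be convex, and each of its members may take huge values on its own set of $\delta N$ inputs. Nevertheless, after clipping, all its members disagree with the predictor in one common direction.

**Lemma 2.2.** *Suppose that $\hat\Delta_a\ge\varepsilon$, that $\Theta\neq\emptyset$, and that $\delta\le\varepsilon^4/(272B^2)$. Then there is $h\in[-B,B]^N$, depending only on the inputs, such that $\|h\|\ge\varepsilon/2$ and*
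$$\langle h,[r_\theta]\rangle\ge a\|h\|_1+\|h\|^2\quad\text{for all }\theta\in\Theta. \tag{1}$$

The tests of Sections 3.1 and 3.2 share three steps.

1. If $\hat\Delta_a<\varepsilon$, or some observed residual lies outside $[-B,B]$, do not reject.
2. Otherwise, reject if $\Theta=\emptyset$.
3. Otherwise, compute $h$ and use it to measure how far the labels contradict the predictor. Reject if this statistic is small.

## 3 Tests of Linearity

### 3.1 A Constant Number of Labels

Let $u=h/\|h\|$ and $S=\frac1m\sum_{j}T_{i_j}$. We complete Step 3 in two ways.

- For $H_{\rm sym}$, take $a=0$ and $T_i=u_i[W_i]$. Reject if $S<\varepsilon/8$.
- For $H_b$, take $a=\mu_b$ and $T_i=|u_i|\big(z_b+b^{-1}(\operatorname{sign}(u_i)[W_i]-z_b)_+\big)$. Reject if $S<\mu_b\|u\|_1+\varepsilon/4$.

**Proposition 3.1.** *Let $m=\lceil C\varepsilon^{-4}\log(2/\varepsilon)\rceil$, $B^2=2\log(4m/\beta)$ and $N\ge\max\{m,Cd\varepsilon^{-4}\}$. Both tests are valid. Under the benchmark, each has power at least $1-\beta$ when $\Delta_a\ge2\varepsilon$ for its value of $a$.*

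### 3.2 Noise with Median Zero

Below the height $\mu_b$, a mixture of null laws can reproduce the law of one labelled point exactly. Labels must then be compared with each other. In this subsection we allow a general description of the residuals and an imperfect predictor.

**Assumption 3.2.** We are given continuous *working* distribution functions $F_x$ and a number $\lambda>0$ such that, for all $x$ and all $0\le s\le B$,
$$F_x(s/2)\ge\tfrac12+\lambda s,\qquad F_x(-s/2)\le\tfrac12-\lambda s.$$

This is a condition on the user's choice, and validity will not require $F_x$ to be correct. By concavity, $F_x=\Phi$ satisfies it with $\lambda=1/(6B)$.

Take $a=0$. Choose $t_i$ between $0$ and $h_i/2$ with $F_{X_i}(t_i)=\frac12+\lambda h_i$, and put
$$\zeta_i=F_{X_i}(t_i)-\mathbf 1\{W_i\le t_i\}.$$
If the working model is right, the $\zeta_i$ are centred. If $H_{1/2}$ holds, (1) forces $\zeta$ to correlate with $[r_{\theta_\star}]-t$. This unknown vector agrees, outside $\delta N$ coordinates, with an element of a known subspace of dimension at most $d+2$. The next lemma detects such a correlation from few samples.

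**Lemma 3.3.** *Let $\Pi$ be the orthogonal projection on a subspace $\mathcal L\subseteq\mathbb R^N$ of dimension at most $D$. Let $s\in[N]$ and $\gamma\in(0,1]$. There is a finite subset $\mathcal E$ of the unit ball, with $0\in\mathcal E$ and $|\mathcal E|\le(5N/\gamma)^s$, such that the following holds. For $\zeta\in[-1,1]^N$ and $m\ge2$, define*
$$M(\zeta)=\|\Pi\zeta\|+\max_{w\in\mathcal E}\langle\zeta,w\rangle,$$
$$\hat M=\Big(\frac{N}{m(m-1)}\sum_{j\ne l}\Pi_{i_ji_l}\zeta_{i_j}\zeta_{i_l}\Big)_+^{1/2}+\max_{w\in\mathcal E}\frac1m\sum_{j}\zeta_{i_j}w_{i_j}.$$

*(a) If $v\in[-1,1]^N$ agrees with an element of $\mathcal L$ outside $s$ coordinates, then $\langle\zeta,v\rangle\le M(\zeta)+\gamma$.*

*(b) With $K=m\gamma^2$,*
$$\mathbb P\big(|\hat M-M(\zeta)|>2\gamma\big)\le \frac4K+\frac{4D}{K^2}+2|\mathcal E|e^{-0.3K}.$$

We apply the lemma with $\mathcal L$ spanned by the $d$ columns of the design matrix, the vector $(\hat f(X_i))_i$ and $t$. We take
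$$s=\lceil\delta N\rceil,\qquad \gamma=\frac{\lambda\varepsilon^2}{128B},$$
and in Step 3 we reject if $\hat M<4\gamma$.

**Proposition 3.4.** *Suppose that Assumption 3.2 holds and that*
$$N\gamma^2\ge Cd,\qquad m^2\gamma^2\ge CN\log(5N/\gamma). \tag{2}$$
*Then the test is valid for $H_{1/2}$. Let $\kappa(x)=\sup_t|\mathbb P(W\le t\mid X=x)-F_x(t)|$. The test has power at least $1-\beta$ under every law with*
$$\Delta_0\ge2\varepsilon,\qquad \mathbb P(|W|>B)\le\frac{\beta}{4m},\qquad \big(\mathbb E\,\kappa(X)^2\big)^{1/2}\le\frac{\beta\gamma}8 .$$

The number $\sqrt d$ arises twice. The quadratic statistic needs about $\sqrt d$ labels. Also, the vote leaves about $N/m$ inputs unconstrained, and searching over their positions costs about $N/m$ labels, up to a logarithm. With $N$ of order $d$, this too becomes affordable at $m\approx\sqrt d$. For this reason surplus unlabelled inputs should be left out of the pool.

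For the benchmark, take $F_x=\Phi$ and $B=\sqrt{2\log d}$, so that $\gamma\asymp1/\log d$. Then (2) holds with $N\asymp d\log^2d$ and $m\asymp\sqrt d\log^{5/2}d$. Moreover $\kappa=0$ and $m\,\mathbb P(|W|>B)\le m/d\to0$. Since $\Delta_0\ge\Delta_a$, item 3 of Theorem 1.1 follows.

**Remark 3.5 (Bounded residuals).** If $|W|\le B$ with $B$ and $\lambda$ fixed, then $O(\sqrt{d\log d})$ labels and $O(d)$ inputs suffice. The tolerated error of the working model then does not depend on $d$.

### 3.3 Lower Bounds

The first bound shows that neither the height $\mu_b$ in Proposition 3.1 nor the exponent $1/2$ in Proposition 3.4 can be lowered. Here $\mathcal C=\mathbb R^d$.

**Proposition 3.6.** *If $z_b\le a<\mu_b$ and $\varepsilon$ is small enough, then $m^\star(H_b)=\Omega(\sqrt d)$.*

The coverage guarantee of `CCR` varies continuously with $b$. The exponent of the label complexity does not.

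**Proposition 3.7.** *For every $b<1/2$ there is $a_b>z_b$ such that $m^\star(H_b)\asymp d$ when $z_b\le a<a_b$ and $\varepsilon$ is small enough. The lower bound holds for standard Gaussian inputs.*

Finally, the savings in labels are impossible without unlabelled inputs.

**Proposition 3.8.** *For every $a\ge0$ and $\varepsilon\le1/4$, a valid test of $H_{\rm sym}$ with the power required in the definition of $m^\star$ has $m+n=\Omega(d)$.*

## 4 Related Work

**Confidence regions.** The use of emptiness as a test, the tolerance $b$ and the vote over unlabelled inputs are due to Guille-Escuret and Ndiaye [2024a,b]. They evaluate power by simulation. For $b=1/2$, the passage from noisy to noise-free coverage appears in Medarametla and Candès [2021]. Our statistic for $H_b$ integrates this passage over all levels, using the formula for expected shortfall of Rockafellar and Uryasev [2000]. Zheng et al. [2026] also mix conformal levels, in order to cover a latent variable.

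**Testing with few labels.** The lack-of-fit tests of Horowitz and Spokoiny [2002] and He and Zhu [2003] for quantile regression are asymptotic in fixed dimension. Quadratic statistics that work with about $\sqrt d$ labels are known in signal detection [Ingster et al., 2010], in testing halfspaces [Balcan et al., 2012] and in estimating explained variance [Kong and Valiant, 2018]. Those results assume Gaussian inputs or moment conditions. We use the same type of statistic, and Lemmas 2.2 and 3.3 remove the need for such conditions. Our setting also resembles PAC verification [Goldwasser et al., 2021]. For that problem, Mutreja and Shafer [2023] prove a $\sqrt d$ lower bound in terms of the VC dimension and match it for unions of intervals.

**Proof techniques.** Lemma 2.2 uses Maurey's sampling argument [Pisier, 1981]. Proposition 3.6 combines a birthday argument with a coupling of constant sum, as in complete mixability [Wang and Wang, 2011]. The Hermite computation in Proposition 3.7 is the usual one for single-index models whose first coefficient vanishes [Damian et al., 2024]. The new part is a null law with this property for every $b<1/2$.

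## 5 Applications

### 5.1 Nonlinearities Below the Noise Level

Suppose that $|r_{\theta_0}|\le0.5$ everywhere for some $\theta_0$. This is the stated amplitude in the sinusoidal experiment of Guille-Escuret and Ndiaye [2024b]. Their proved coverage $1-\alpha/b$ is informative only for conformal levels $\alpha<b$. Under the benchmark, the half-width of the split conformal interval then converges to $\bar\Phi^{-1}(\alpha/2)>0.67$. So $\theta_0$ wins every vote, and the power of `CCR` tends to zero as labels accumulate. We could not reconcile the rejection rates reported in that experiment with its stated amplitude and noise level.

Proposition 3.4 detects every such departure with $\Delta_0\ge2\varepsilon$ from $\sqrt d$ labels, up to logarithms.

### 5.2 Intervals for a Coordinate

Let $\hat f(x)=\hat\theta^\top x$ and $0<\omega\le1$. Apply Proposition 3.4 to the two convex sets $\{\theta_j\ge\hat\theta_j+\omega\}$ and $\{\theta_j\le\hat\theta_j-\omega\}$. Report $\hat\theta_j\pm\omega$ if both are rejected, and $\mathbb R$ otherwise. A miss requires the rejection of a true hypothesis. The coverage is therefore at least $1-\beta$ for all inputs and all noise with median zero.

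For standard Gaussian inputs, both sets have $\Delta_0^2\ge2\bar\Phi(1)\omega^2\ge\omega^2/4$. Under the benchmark, $O(\sqrt d\log^{5/2}d)$ labels thus give the short interval with probability at least $1-2\beta$, for any fixed $\omega$.

**Conclusion.** With a good predictor, unlabelled inputs can replace almost all the labels needed to reject a linear median. Assuming symmetry removes the remaining dependence on the dimension. Tolerating a biased sign removes the saving for small departures.

## A Additional Discussions

### A.1 Limitations

**What is counted.** We do not count labels used to train $\hat f$. The power in Proposition 3.4 requires a nearly correct working model, and the bound is useful only for residuals with light tails. Validity requires neither.

**Computation.** The tests are not claimed to run in polynomial time. Finding $h$ involves optimising over a voting region, and $\mathcal E$ has size exponential in about $\sqrt d$. We report no experiments.

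**Remaining gaps.** We do not claim that the logarithms or the powers of $\varepsilon$ are optimal. For $b<1/2$ and $a_b\le a<\mu_b$, we only show that the label complexity lies between $\sqrt d$ and $d$.

## B Proofs

We use the following VC bound [Vershynin, 2018, Theorem 8.3.23]. For a class of sets of VC dimension $V$, the expected largest gap between empirical and true probabilities over $N$ iid points is $O(\sqrt{V/N})$.

We have $\psi_a(r)^2=\int_0^1\mathbf 1\{|r|>a+\sqrt y\}\,dy$. Each set $\{|r_\theta|>c\}$ is a disjoint union of two halfspaces in $(x,\hat f(x))$. The VC bound and Markov's inequality therefore give
$$\Delta_a\ge2\varepsilon\ \text{ and }\ N\ge Cd\varepsilon^{-4}\quad\Longrightarrow\quad\mathbb P(\hat\Delta_a<\varepsilon)\le\beta/4. \tag{3}$$

### B.1 Votes and separation

*Proof of Lemma 2.1.* We have $W_i=r_{\theta_\star}(X_i)+\xi_i$. Hence $|r_{\theta_\star}(X_i)|>B$ implies $p_i\ge b$, which proves the first claim.

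For the second claim, the number of $i\le N$ with $|W_i|>B$ has mean $\nu>b\delta N\ge b\delta m$ and variance at most $\nu$. It is below $\nu/2$ with probability at most $4/(b\delta m)$. If it is at least $\nu/2$, all $m$ draws miss these indices with probability at most $e^{-b\delta m/2}\le1/(b\delta m)$. The two bounds add up to $\beta$. ∎

*Proof of Lemma 2.2.* Let $y$ be a convex combination of vectors $[r_\theta]$ with $\theta\in\Theta$. Draw $J=\lceil16B^2/\varepsilon^2\rceil\le17B^2/\varepsilon^2$ parameters independently according to its weights. The average $\bar g$ of their clipped vectors has $\mathbb E\|\bar g-y\|^2\le B^2/J$. Fix a realisation with $\|\bar g-y\|\le\varepsilon/4$.

The average $\bar\theta$ of these parameters lies in $\mathcal C$. The vector $r_{\bar\theta}$ equals $\bar g$ outside a fraction $J\delta\le\varepsilon^2/16$ of the coordinates. Since $\psi_a$ is 1-Lipschitz with values in $[0,1]$,
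$$\|\psi_a(y)\|\ge\|\psi_a(r_{\bar\theta})\|-\varepsilon/4-\varepsilon/4\ge\varepsilon/2.$$
By continuity this holds on the closed convex hull, which is a compact subset of $[-B,B]^N$.

Now let $y$ minimise $\frac12\|(|y|-a)_+\|^2$ over that hull. The gradient at $y$ is $h=\operatorname{sign}(y)(|y|-a)_+$. It satisfies $|h_i|\le B$ and $\|h\|\ge\|\psi_a(y)\|\ge\varepsilon/2$. First-order optimality gives $\langle h,[r_\theta]\rangle\ge\langle h,y\rangle=a\|h\|_1+\|h\|^2$ for all $\theta\in\Theta$. ∎

In the proofs of validity below, we condition on the inputs. By Step 1 and Lemma 2.1, we may assume that $\hat\Delta_a\ge\varepsilon$, $\|p\|_1\le b\delta$ and $\theta_\star\in\Theta$. Then only Step 3 can reject. We write $g=[r_{\theta_\star}]$.

### B.2 A constant number of labels

*Proof of Proposition 3.1.* The ratio $B^2/(m\varepsilon^4)$ tends to zero as $C\to\infty$, uniformly in $\varepsilon$. In particular Lemma 2.2 applies.

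In both tests $|T_i|\le c|u_i|$ with $c=z_b+B/b$. Given the inputs, the $T_i$ are independent, so $\operatorname{Var}S\le c^2/m+c^2/N$. For large $C$, Chebyshev's inequality gives $|S-\mathbb ES|<\varepsilon/8$ with probability at least $1-\beta/2$. Under the benchmark, Step 1 stops the test with probability at most $\beta/2$, by (3) and the bound $\mathbb P(|W|>B)\le e^{-B^2/2}$. It remains to compute $\mathbb ES$ given the inputs.

*Symmetric noise.* Under the benchmark, $\mathbb ES=0$. Under the null, $W_i'=2r_{\theta_\star}(X_i)-W_i$ has the same law as $W_i$. If both lie in $[-B,B]$, then $([W_i]+[W_i'])/2=g_i$. Hence $|\mathbb E[W_i]-g_i|\le4Bp_i$. Using (1) and $\|p\|^2\le\|p\|_1\le\delta/2$, we get
$$\mathbb ES\ge\|h\|-4B\sqrt{\delta/2}\ge\varepsilon/4.$$

*Tolerance $b$.* For standard normal $W$ we have $z_b+b^{-1}\mathbb E(W-z_b)_+=\mu_b$. So under the benchmark, $\mathbb ES\le\mu_b\|u\|_1$. Under the null, $\operatorname{sign}(u_i)[W_i]\ge\operatorname{sign}(u_i)g_i$ with probability at least $b$. Therefore
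$$\mathbb ET_i\ge|u_i|\big(z_b+(\operatorname{sign}(u_i)g_i-z_b)_+\big)\ge u_ig_i,$$
and (1) gives $\mathbb ES\ge\mu_b\|u\|_1+\varepsilon/2$. ∎

### B.3 Noise with median zero

*Proof of Lemma 3.3.* For $A\subseteq[N]$ of size $s$, let $E_A$ be the image under $I-\Pi$ of the vectors supported on $A$. The unit ball of $E_A$ has a $\gamma/2$-net that contains $0$ and has at most $(5/\gamma)^s$ points. Take the union of these nets over $A$, and clip every coordinate to $[-1/\gamma,1/\gamma]$. This defines $\mathcal E$. Since $(|x|-1/\gamma)_+\le\gamma x^2/4$, clipping moves a net point by at most $\gamma/4$ in $\|\cdot\|_1$.

(a) The vector $(I-\Pi)v$ lies in the unit ball of some $E_A$. It is therefore within $\gamma$, in $\|\cdot\|_1$, of some $w\in\mathcal E$. Thus
$$\langle\zeta,v\rangle=\langle\Pi\zeta,v\rangle+\langle\zeta,(I-\Pi)v\rangle\le\|\Pi\zeta\|+\langle\zeta,w\rangle+\gamma.$$

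(b) Let $U$ be the U-statistic inside the square root, and let $\sigma=\|\Pi\zeta\|$. Its kernel $N\Pi_{il}\zeta_i\zeta_l$ has mean $\sigma^2$ and second moment at most $\sum_{i,l}\Pi_{il}^2\le D$. The conditional mean of the kernel given $i$ is $\zeta_i(\Pi\zeta)_i$, which has second moment at most $\sigma^2$. Hoeffding's variance formula gives
$$\operatorname{Var}U\le4\sigma^2/m+4D/m^2.$$
If $|U_+^{1/2}-\sigma|>\gamma$, then $|U-\sigma^2|>\gamma\max\{\gamma,\sigma\}$. By Chebyshev's inequality this has probability at most $4/K+4D/K^2$.

For $w\in\mathcal E$, the variables $\zeta_{i_j}w_{i_j}$ are iid, have variance at most $1$, and lie within $2/\gamma$ of their mean $\langle\zeta,w\rangle$. By Bernstein's inequality, their average deviates by more than $\gamma$ with probability at most $2e^{-0.3K}$. A union bound completes the proof. ∎

*Proof of Proposition 3.4.* Here $D=d+2$ and $s\le11N/(\beta m)$. From (2) and $N\ge m$ we obtain
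$$N\gamma^2\ge K\ge C\sqrt d,\qquad \log|\mathcal E|\le\frac{11K}{\beta C}. \tag{4}$$
For large $C$, the probability in Lemma 3.3(b) is thus at most $\beta/4$. Assumption 3.2 forces $\lambda\le1/2$. Hence $m\ge C\gamma^{-2}\ge CB^2\varepsilon^{-4}$, and Lemma 2.2 applies.

*Validity.* Since $|t_i|<B$, the numbers $g_i-t_i$ and $r_{\theta_\star}(X_i)-t_i$ have the same sign. Moreover $r_{\theta_\star}(X_i)$ is a median of $W_i$. It follows that
$$\big(\tfrac12-\mathbb P(W_i\le t_i)\big)(g_i-t_i)\ge0\quad\text{for every }i.$$
Put $v=(g-t)/(2B)$. Using (1) and $h_it_i\le h_i^2/2$, we get
$$\mathbb E\langle\zeta,v\rangle\ge\frac{\lambda}{2B}\langle h,g-t\rangle\ge\frac{\lambda\|h\|^2}{4B}\ge8\gamma.$$
The variance of $\langle\zeta,v\rangle$ is at most $1/(4N)$. By (4), $\langle\zeta,v\rangle\ge7\gamma$ with probability at least $1-\beta/4$.

The vector $v$ lies in $[-1,1]^N$. Because $\theta_\star\in\Theta$, it agrees with $(r_{\theta_\star}-t)/(2B)\in\mathcal L$ outside $s$ coordinates. Lemma 3.3 now gives $M(\zeta)\ge6\gamma$ and $\hat M\ge4\gamma$ with probability at least $1-\beta/2$. On this event the test does not reject.

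*Power.* By (3) and the tail condition, Step 1 stops the test with probability at most $\beta/2$. Condition on inputs for which $\hat\Delta_0\ge\varepsilon$ and $\Theta\ne\emptyset$. Write $\zeta=\bar\zeta+\zeta'$, where $\bar\zeta$ is the conditional mean. Then $|\bar\zeta_i|\le\kappa(X_i)$ and $M(\zeta)\le2\|\bar\zeta\|+M(\zeta')$.

The coordinates of $\zeta'$ are independent and centred, and each ranges over an interval of length $1$. Thus $\mathbb E\|\Pi\zeta'\|^2\le D/(4N)$, and each $\langle\zeta',w\rangle$ is sub-Gaussian with variance proxy $1/(4N)$. By (2) and (4), for large $C$,
$$\mathbb EM(\zeta')\le\sqrt{D/N}+\sqrt{\log|\mathcal E|/N}\le\beta\gamma/4.$$
Set $M=0$ for all other inputs and average over the inputs. The condition on $\kappa$ gives $\mathbb EM\le\beta\gamma/2$. Since $M\ge0$, Markov's inequality yields $\mathbb P(M\ge2\gamma)\le\beta/4$. By Lemma 3.3(b), the probability that Step 3 is reached and $\hat M\ge4\gamma$ is at most $\beta/2$. ∎

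### B.4 Lower bounds

If a valid test has power $1-\beta$ at some alternative, the law of the data under that alternative is at total variation distance at least $1-2\beta$ from every mixture of null laws. Each proof below constructs a mixture that is closer than this.

*Proof of Proposition 3.6.* For $q\ge2$, define $v_1<\dots<v_q<v_{q+1}=\infty$ by $\bar\Phi(v_l)=b\,(1-(l-1)/q)$. As $q\to\infty$, the average $\bar v$ of $v_1,\dots,v_q$ tends to $\int_0^1\bar\Phi^{-1}(by)\,dy=\mu_b$. Fix $q$ with $\bar v>a$.

Take $L=\lfloor d/(q-1)\rfloor$ orthogonal subspaces of dimension $q-1$. In each, place a block consisting of the $q$ vertices of a simplex centred at the origin. Let $X$ be uniform on these $Lq$ points. The linear functions on them are exactly those that sum to zero on each block. Take $\hat f\equiv-\bar v$. Then the functions $r_\theta$ are exactly those with average $\bar v$ on each block. Each of them is at least $\bar v$ somewhere in every block, so $\Delta_a\ge\min\{1,\bar v-a\}/\sqrt q$.

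Independently in each block, assign $v_1,\dots,v_q$ to the vertices in uniformly random order. This defines $r_{\theta_\star}$. At a vertex with value $v_l$, draw $W$ from the standard normal law conditioned on

- $[v_l,v_{l+1})$, with probability $b$;
- $(-\infty,z_b)$, with probability $1-b$.

Then $\mathbb P(W\ge v_l)=b$ and $\mathbb P(W\le v_l)=1-b$, so $H_b$ holds.

Averaged over $l$, this law is standard normal. So if the labelled inputs fall in distinct blocks, the mixture and the benchmark agree given all the inputs. The total variation distance is at most $m^2/(2L)$, which forces $m^2\ge2(1-2\beta)L$. ∎

The next proof rests on a coupling.

**Lemma B.1.** *Let $b<1/2$. There are $a_b\in(z_b,z_b+1]$, $\tau>0$ and a pair $(Z,W)$ with standard normal marginals such that $\mathbb E[Z\mid W]=0$ and*
$$\mathbb P(W\ge a_b+\tau Z\mid Z)\ge b,\qquad\mathbb P(W\le a_b+\tau Z\mid Z)\ge b.$$

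*Proof.* Let
$$\chi=c_0\mathbf 1_{[-2,-1]}-\mathbf 1_{[-3,-2)},\qquad c_0=\frac{\varphi(2)-\varphi(3)}{\varphi(1)-\varphi(2)}\in(0,1).$$
Then $\mathbb E[Z\chi(Z)]=0$, and so $2\mathbb E\chi(Z)=\mathbb E[(2+Z)\chi(Z)]>0$. For $0<\eta<\min\{b,1-2b\}$, define $a_b>z_b$ by $\bar\Phi(a_b)=b-\eta\,\mathbb E\chi(Z)$. Take $\eta$ small enough that $a_b\le z_b+1$, and set $\tau=b/(3(z_b+2))$.

Given $Z$, choose one of three types.

- *Low*, with probability $b$. Define $W$ by $\Phi(W)=2b\bar\Phi(|Z|)$.
- *Middle*, with probability $1-2b+\eta\chi(Z)$. Draw $W$ independently from the normal law conditioned on $(-z_b,a_b)$.
- *High*, with probability $b-\eta\chi(Z)$. Let $R=|Z|$ if $|Z|\notin[1,3]$. Otherwise draw $R$ independently from the law of $|Z|$ conditioned on $[1,3]$. Define $W$ by $\bar\Phi(W)=G(R)$, where $G(t)=\mathbb P(\text{high},R\ge t)$.

The three types produce the standard normal law restricted to $(-\infty,-z_b)$, $(-z_b,a_b)$ and $(a_b,\infty)$ respectively. So $W$ is standard normal.

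Next we check that $\mathbb E[Z\mid W]=0$. For the low type, and for the high type with $|Z|\notin[1,3]$, the sign of $Z$ is fair given $W$. In each of the two other cases, $W$ is conditionally independent of $Z$. There $Z$ has conditional mean zero, because $\mathbb E[Z\chi(Z)]=0$ and $\chi$ vanishes outside $[-3,-1]$.

For the low type, $W\le-|Z|\le a_b+\tau Z$. This gives the second inequality of the lemma.

For the high type, $-G'\le2b\varphi$, with equality on $(0,1)$. Hence $G\le\bar\Phi$ and $W\ge R$. Also
$$\varphi(0)(W-a_b)\ge G(0)-G(R)\ge2b\varphi(1)\min\{R,1\}.$$
Since $2\varphi(1)\ge\varphi(0)$ and $R\ge|Z|/3$, we obtain
$$W-a_b\ge\max\big\{R-a_b,\ b\min\{R,1\}\big\}\ge\frac{bR}{a_b+1}\ge\tau|Z|.$$
This gives the first inequality when $Z\notin[-3,-1]$. When $Z\in[-3,-1]$, the middle type also contributes:
$$\mathbb P(W\ge a_b+\tau Z\mid Z)\ge b-\eta+(1-2b-\eta)\,\mathbb P(W\ge a_b-\tau\mid\text{middle}).$$
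As $\eta\to0$, $\tau$ stays fixed and the last term has a positive limit. The right side therefore exceeds $b$ for small $\eta$. ∎

We also need a second-moment bound. Let $P_u$, for $u$ on the unit sphere of $\mathbb R^d$, have densities $\Lambda_u$ with respect to a law $Q$. Suppose that $\mathbb E_Q\Lambda_u\Lambda_v\le e^{c}(1-\rho^2)^{-2}$, where $\rho=u^\top v$. For independent uniform $u$ and $v$, we have $\rho^2\sim\mathrm{Beta}(\frac12,\frac{d-1}2)$. So for $4k<d-1$,
$$1+\chi^2\big(\mathbb E_uP_u^{\otimes k},Q^{\otimes k}\big)\le e^{ck}\prod_{j=1}^{2k}\Big(1+\frac1{d-1-2j}\Big)\le\exp\Big(ck+\frac{2k}{d-1-4k}\Big), \tag{5}$$
where $\chi^2(\cdot,\cdot)$ is the chi-square divergence.

Our null laws have no densities, so we first replace $X$ by $sX+\sqrt{1-s^2}X'$, where $0<s<1$ and $X'$ is an independent standard Gaussian vector. The resulting bound on total variation is uniform in $s$. It passes to $s=1$ because total variation is lower semicontinuous under weak convergence. Below, $\mathrm{He}_j$ are the orthonormal Hermite polynomials.

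*Proof of Proposition 3.7.* For the lower bound, let $X\sim\mathcal N(0,I_d)$ and $\hat f\equiv-a_b$. Every $r_\theta$ is at least $a_b$ with probability at least $1/2$, so $\Delta_a\ge(a_b-a)/\sqrt2$. Let $Q$ be the benchmark law of $(X,W)$.

Under $P_u$, draw $W$ given $Z=u^\top X$ as in Lemma B.1. Then $H_b$ holds with $\theta_\star=\tau u$. The unlabelled inputs have the same law under all these models, so they can be ignored. After smoothing,
$$\Lambda_u(x,w)=\sum_{j\ge0}s^jc_j(w)\,\mathrm{He}_j(u^\top x),\qquad c_j(W)=\mathbb E[\mathrm{He}_j(Z)\mid W].$$
Here $c_0=1$, $c_1=0$ and $\mathbb Ec_j(W)^2\le1$. Hence
$$\mathbb E_Q\Lambda_u\Lambda_v=\sum_j(s^2\rho)^j\,\mathbb Ec_j(W)^2\le1+\frac{\rho^2}{1-|\rho|}\le(1-\rho^2)^{-2}.$$
By (5) with $c=0$ and $k=m$, a total variation distance of $1-2\beta$ requires $m=\Omega(d)$.

For the upper bound, which holds for all $a\ge z_b$, we restrict the vote of `RII` to $A_\theta=\{x:|r_\theta(x)|>z_b+\varepsilon\}$. Let $S(\theta)$ be the average over the original $m$ labelled points of
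$$\mathbf 1\{X\in A_\theta\}\Big(\mathbf 1\big\{\operatorname{sign}(r_\theta(X))\,(W-r_\theta(X))\ge0\big\}-b\Big).$$
Under $H_b$, $\mathbb ES(\theta_\star)\ge0$. If $\Delta_{z_b}\ge2\varepsilon$, then $\mathbb P(A_\theta)\ge3\varepsilon^2$ for every $\theta$. Under the benchmark it follows that $\mathbb ES(\theta)\le-2c'$ for every $\theta$, where $2c'=3\varepsilon^2(b-\bar\Phi(z_b+\varepsilon))>0$.

Reject when $\sup_\theta S(\theta)<-c'$. The events in $S(\theta)$ are fixed Boolean combinations of halfspaces in $(x,\hat f(x),y)$, so they have VC dimension $O(d)$. By the VC bound, both error probabilities are at most $\beta$ once $m\ge Cd/c'^2$. ∎

*Proof of Proposition 3.8.* Take the benchmark with $X\sim\mathcal N(0,I_d)$ and $\hat f\equiv-(a+1)$, so that $\Delta_a\ge1/\sqrt2\ge2\varepsilon$. Let $\eta=1/d$. Under $P_u$, let $X$ be $\eta u$ plus a standard Gaussian vector of $u^\perp$, and let $W$ be an independent standard normal variable. Then $H_{\rm sym}$ holds with $\theta_\star=-(a+1)u/\eta$.

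Reveal all $N$ labels. After smoothing, $\Lambda_u=\sum_js^j\mathrm{He}_j(\eta)\mathrm{He}_j(u^\top x)$. Mehler's formula gives
$$\mathbb E_Q\Lambda_u\Lambda_v=(1-s^4\rho^2)^{-1/2}\exp\Big(\frac{\eta^2s^2\rho}{1+s^2\rho}\Big)\le e^{\eta^2}(1-\rho^2)^{-2}.$$
By (5) with $c=d^{-2}$ and $k=N$, the test needs $N=\Omega(d)$. ∎

Theorem 1.1 follows from Propositions 3.1, 3.4 and 3.6–3.8, since $\Delta_a$ is nonincreasing in $a$ and every valid test of $H_b$ is valid for $H_{\rm sym}$.
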